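# The Partial Support Needed by Compressive MUSIC: A Staircase of Thresholds Below 4k Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive MUSIC completes the common support of $r$ jointly $k$-sparse vectors of length $n$ from $k-r$ correct indices. We study how far this number can be lowered with $m=\lceil ck\rceil$ noiseless Gaussian measurements, $1<c<4$. As in the existing guarantee for $c>4$, the nonzero rows of the signal are in general position and may depend on the support columns of the sensing matrix. The answer changes at infinitely many ratios $c_1,c_2,\ldots=4,\,3,\,9/4,\,2,\,16/9,\ldots$, which decrease to 1. Suppose that $c_{q+1}<c<c_q$ and $(\log n)^{q+1}\le r=o(\sqrt k)$, and put $t_*=k(\log n/r)^{1/q}$. Then $O(t_*)$ uniformly random correct indices suffice for exact recovery in polynomial time. Conversely, we construct signals for which, given a small multiple of $t_*$ such indices, every criterion that tests one column at a time with polynomially small false alarm probability misses most of the support. If also $n\ge k^{2+\delta}$, the coordinate degree needed to detect these signals is $\Theta(t_*)$.

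## I. Introduction

In the multiple measurement vector (MMV) problem, one observes $B=AX$, where $X$ has rank $r$ and $k$ nonzero rows. Compressive MUSIC [2] and subspace-augmented MUSIC [3] find the whole support once $k-r$ of its indices are known. Kim, Lee and Ye [1] showed how to extract these indices from a list that contains $k-r+1$ correct ones. They also gave a Gaussian measurement bound for obtaining them by subspace S-OMP. When $\log n\ll r\ll k$, that bound is $m>(4+\delta)k$.

Blanchard and Davies [5] proved a related guarantee of order $k(1+\log n/r)$. With fewer measurements, one can search over all partial supports of size $k-r$ [4]. This leaves a question: between $k$ and $4k$ measurements, how large must a partial support be before it is useful?

We show that the answer is governed by the ratios
$$c_{2l-1}=\Big(1+\frac1l\Big)^2,\qquad c_{2l}=1+\frac2l,\qquad l=1,2,\ldots \tag{1}$$
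For $c_{q+1}<m/k<c_q$, the signal subspace can imitate an unrelated subspace in $q$ spectral moments, but not in $q+1$. When $(\log n)^{q+1}\le r=o(\sqrt k)$, this gives matching upper and lower bounds of order
$$t_*=k\Big(\frac{\log n}{r}\Big)^{1/q}. \tag{2}$$

The upper bound replaces $k-r$ correct indices by $O(t_*)=o(k)$ random ones. It also reduces the exhaustive search to $n^{O(t_*)}$ operations. The lower bounds apply to all single-column completion criteria and, when $n\ge k^{2+\delta}$, to all tests of low coordinate degree. To our knowledge, neither the thresholds below 4 nor the order (2) have appeared before.

The hard signals depend on the support columns of $A$. The analysis in [1] allows this dependence, as do the guarantees of [3] for all signals on a fixed support. We make no hardness claim for signals independent of $A$. For that model, the closest lower bound concerns a single snapshot at the scale $m\asymp k\log(n/k)$ [6].

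Several ideas come from earlier work. The construction is a form of quiet planting [8], in its spectral version [10], and a hierarchy of quietness for satisfiability appears in [9]. Moment conditions on a spectral interval are used for graphs in [11]. Enumeration of small seeds is known for sparse PCA [12], [13]. We use Hopkins' coordinate degree as developed by Kunisky [7], the conditioning argument of [6], and a comparison of measures from Rényi differential privacy [14].

## II. Problem Formulation and Mathematical Preliminaries

We write $a_j$ for a column of $A$, $A_T$ for a column submatrix, $X^S$ for a row submatrix, $R(\cdot)$ for the range and $\|\cdot\|$ for the operator norm. The matrix $A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1)$ entries, and $S$ is an independent, uniformly random $k$-subset of $\{1,\ldots,n\}$.

We let $k\to\infty$ with $r<k<m<n$ and $m=\lceil ck\rceil$. The ratio $c>1$ and the integer $q\ge1$ are fixed. Constants $C$ may depend on them and may change from line to line. Running times count operations on real numbers.

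**Definition II.1.** A random $X\in\mathbb R^{n\times r}$ with row support $S$ is *admissible* if every $r$ rows of $X^S$ are linearly independent and, given $S$, the pair $(A_S,X)$ is independent of the other columns of $A$.

Put
$$s=\sqrt c,\qquad \Sigma=A_SA_S^*/k,\qquad \Sigma_j=\Sigma-a_ja_j^*/k\quad(j\in S).$$
The limiting spectral law $\mu$ of $\Sigma$ is the Marchenko–Pastur law. It has an atom at zero and a density on $\Omega=[(s-1)^2,(s+1)^2]$. We write $\mu(f)=\int f\,d\mu$.

The variable $y=(x-1-c)/s$ maps $\Omega$ onto $[-2,2]$. Define polynomials in $x$ by
$$U_{-1}=0,\quad U_0=1,\quad U_{l+1}=yU_l-U_{l-1},\qquad V_l=U_l+sU_{l-1}.$$
The $V_l$ are the orthonormal polynomials of $\mu$ [16]. The recurrence gives
$$xU_l=sV_{l+1}+V_l. \tag{3}$$

We use the following standard facts [17]–[19].

- **(F1)** For $d\ge t$, the singular values of a standard Gaussian $d\times t$ matrix lie within $\sqrt t+v$ of $\sqrt d$ with probability at least $1-2e^{-v^2/2}$.
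- **(F2)** An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2L^2/2}$. The $v$-neighborhood of a set of Gaussian measure at least $1/2$ has measure at least $1-e^{-v^2/2}$.
- **(F3)** For a standard Gaussian vector $g$,
$$\Pr\{|g^*Hg-\operatorname{tr}H|>v\}\le2\exp\big(-\min\{v^2/\|H\|_F^2,\ v/\|H\|\}/C\big).$$
- **(F4)** For a fixed polynomial $f$, each moment of $\operatorname{tr}f(\Sigma)-m\mu(f)$ is bounded in $k$. The same holds for $\Sigma_j$.

## III. Compressive MUSIC and a Moment Problem

Let $X$ be admissible and $I\subset S$. Let $P_I$ be the orthogonal projection onto $R(P^\perp_{R(A_I)}B)$.

If $|I|\ge k-r$, general position gives $R([B\ A_I])=R(A_S)$. Almost surely, we then have
$$S=\{j:\ a_j\in R([B\ A_I])\}. \tag{4}$$
This is the generalized MUSIC criterion [2], [3].

If $|I|<k-r$, then $P_I$ has rank $r$, annihilates $A_I$, and has range in $R(A_S)$. Hence
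$$\nu(f)=\operatorname{tr}(P_If(\Sigma))/r \tag{5}$$
is a probability measure on the *nonzero* eigenvalues of $\Sigma$. A subspace independent of $A$ would instead produce $\mu$, including its atom at zero.

The constant 4 in [1] comes from the first moment: $\mu$ has mean 1, and $\Omega$ lies above 1 exactly when $c>4$. The next theorem treats every moment.

**Theorem III.1.**

1. If $1<c<c_q$, there is a polynomial $\psi$, strictly positive on $\Omega$, such that $\varphi(x)=x\psi(x)$ has the finite expansion
$$\varphi=1+\sum_{l>q}\varphi_lV_l. \tag{6}$$
2. If $c>c_{q+1}$, there is $\beta_0>0$ such that, for every $\kappa\in[0,1]$ and every probability measure $\nu$ supported within distance $\beta_0$ of $\Omega$,
$$\max_{0\le l\le q}\big|s\nu(V_{l+1})+(1-\kappa)\nu(V_l)\big|\ge\beta_0. \tag{7}$$

*Proof.* See Appendix A. ∎

Part 1 will produce the hard signals. Part 2 will drive the algorithm, with $\kappa$ equal to the fraction of the support not yet found.

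## IV. Completion from a Small Partial Support

For a large constant $\Lambda$, put $\tau=(\Lambda^2\log n/r)^{1/q}$. A *seed* consists of $q$ independent subsets $T_1,\ldots,T_q$ of $S$, each containing every index independently with probability $\tau$. The following procedure uses $M$ independent seeds. The constants $M$ and $\beta$ depend only on $c$ and $q$.

- **Step 1:** Set $I=\emptyset$.
- **Step 2:** If $|I|\ge k-r$, output the set (4).
- **Step 3:** If some indices satisfy $\|P_Ia_j\|^2>2r$, add them to $I$ and return to Step 2.
- **Step 4:** Take a new seed, or stop if none is left. Form
$$\widehat\Sigma_h=\frac{A_{T_h}A_{T_h}^*}{\tau k},\qquad H_0=P_I,\qquad H_l=P_I\widehat\Sigma_1\cdots\widehat\Sigma_l.$$
- **Step 5:** Add to $I$ every $j\notin I$ satisfying
$$\max_{0\le l\le q}|a_j^*H_la_j-\operatorname{tr}H_l|>\beta r, \tag{8}$$
and return to Step 2.

**Theorem IV.1.** Assume that $c>c_{q+1}$, $\log n=o(r)$, and $X$ is admissible.

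1. For every $\eta>0$ there is $C_\eta$ such that, given a uniformly random subset of $S$ of size $\lceil C_\eta t_*\rceil$, one can recover $S$ in polynomial time with probability at least $1-\eta-o(1)$.
2. Without side information, one can recover $S$ in $n^{O(t_*)}$ operations with probability $1-o(1)$.

*Proof.* See Appendix B. ∎

No assumption is made on the row norms or the conditioning of $X$. Unlike the $k-r$ indices in (4), the indices in part 1 must be a random sample of the support.

## V. Information Theoretic Analysis of Partial Supports

Throughout this section we assume
$$1<c<c_q,\qquad (\log n)^{q+1}\le r,\qquad r^2=o(k). \tag{9}$$

Take $\psi$ from Theorem III.1. Choose $\delta_0>0$ so that the closed $\delta_0$-neighborhood $\Omega'$ of $\Omega$ lies in $(0,\infty)$ and $\psi\ge\delta_0$ on $\Omega'$. Put $\psi_+=\max(\psi,\delta_0)$ and $G=A_S^*A_S/k$. With an independent standard Gaussian $\Xi\in\mathbb R^{k\times r}$, define
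$$X_0=k^{-1/2}\psi_+(G)^{1/2}\,\Xi,\qquad \Gamma=A_SX_0,\qquad X^S=X_0(\Gamma^*\Gamma)^{-1/2}. \tag{10}$$

This signal is admissible, and $A$ remains exactly i.i.d. Gaussian. When the spectrum of $G$ lies in $\Omega'$, the columns of $\Gamma$ are conditionally i.i.d. $\mathcal N(0,\varphi(\Sigma))$. By rotation invariance, $B=\Gamma(\Gamma^*\Gamma)^{-1/2}$ is marginally a uniformly random orthonormal frame.

Let $\mathbb P$ denote this model. Under $\mathbb Q$, let $B$ be a uniformly random frame independent of $A$. Write $\mathbb P_t$ for the law of $(B,A_T)$ when $T\subset S$ and $|T|=t$, and $\mathbb Q_t$ for the law of $B$ and $t$ columns under $\mathbb Q$.

**Theorem V.1.** Assume (9). For each $\varepsilon\in(0,1]$ there is $\theta>0$ such that, for all large $k$, all $1\le t\le\theta t_*$ and all events $F$,
$$\mathbb P_t(F)\le n^{\varepsilon t}\,\mathbb Q_t(F)+n^{-3t}. \tag{11}$$

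*Proof.* See Appendix C. ∎

A *completion criterion* assigns to $(B,A_T)$ a measurable region $\mathcal R\subset\mathbb R^m$ and accepts $j$ if $a_j\in\mathcal R$. Its false alarm probability is the Gaussian measure of $\mathcal R$. Examples are the generalized MUSIC criterion and the subspace fitting criterion of [1], applied to the list $T\cup\{j\}$. The cost of computing $\mathcal R$ is unrestricted.

**Theorem V.2.** Assume (9) and fix $\gamma,\eta\in(0,1)$. There is $\theta>0$ with the following property. Let $T$ be a uniformly random subset of $S$ of size $1\le t\le\theta t_*$. Under $\mathbb P$, any criterion whose false alarm probability is always at most $n^{-\gamma}$ accepts an expected fraction at most $\eta+o(1)$ of $S\setminus T$.

*Proof.* Take $t$ further support indices, and let $F$ be the event that at least $\eta t$ of them are accepted. Then $\mathbb Q_{2t}(F)\le2^tn^{-\gamma\eta t}$. With $\varepsilon=\gamma\eta/4$, (11) gives
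$$\mathbb P_{2t}(F)\le2^tn^{-\gamma\eta t/2}+n^{-6t}=o(1).$$
The support columns are exchangeable, so the claim follows. ∎

This order is sharp if also $c>c_{q+1}$. By (11) with $t=1$, the first execution of Step 3 finds nothing with high probability. Appendix B then shows that (8) accepts a fixed positive fraction of the support, using $O(t_*)$ indices and with polynomially small false alarm probability.

We next allow a test to combine evidence from all small subsets of columns.

**Definition V.1.** A function $f(B,A)$ has *coordinate degree* at most $D$ if it is a sum of functions $g_T(B,A_T)\in L^2(\mathbb Q)$ with $|T|\le D$.

Here a whole column counts as one coordinate, and the dependence on $B$ is unrestricted. The class contains all polynomials of degree $D$ in the data.

**Theorem V.3.** Assume (9) and $n\ge k^{2+\delta}$ for a fixed $\delta>0$.

1. There are $\theta>0$ and events $\mathcal E$ with $\mathbb P(\mathcal E)\to1$ such that, uniformly over $f$ of coordinate degree at most $\theta t_*$,
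$$\big|\mathbb E_{\mathbb P}[f\mid\mathcal E]-\mathbb E_{\mathbb Q}f\big|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}. \tag{12}$$
2. If also $c>c_{q+1}$, there is $f\ge0$ of coordinate degree $O(t_*)$ with $\mathbb E_{\mathbb Q}f^2\to0$ and $\mathbb P\{f\ge1\}\to1$. For this $f$, (12) fails for all events $\mathcal E$ of probability tending to one.

*Proof.* Part 2 is proved in Appendix B. For part 1, choose $\varepsilon$ with $k^2n^{\varepsilon-1}\to0$.

Let $F_t$ be the set where $d\mathbb P_t/d\mathbb Q_t>2n^{\varepsilon t}$, together with a $\mathbb Q_t$-null set carrying any singular part. By (11), $\mathbb P_t(F_t)\le\frac12\mathbb P_t(F_t)+n^{-3t}$. Let $\mathcal E$ be the event that $(B,A_T)\notin F_{|T|}$ for all $T\subset S$ with $1\le|T|\le\theta t_*$. Then
$$\mathbb P(\mathcal E^c)\le\sum_{t\ge1}2k^tn^{-3t}=o(1).$$
After conditioning on $\mathcal E$, the support is still uniform and the other columns are still independent Gaussians. Given also $T\subset S$, the density of $(B,A_T)$ relative to $\mathbb Q_t$ is at most $4n^{\varepsilon t}$. Its $L^2$ norm is therefore at most $2n^{\varepsilon t/2}$.

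Take the orthogonal Efron–Stein decomposition $f=\sum_Tf_T(B,A_T)$ in the columns of $A$. Each $f_T$ has mean zero in every column of $T$, so it contributes only when $T\subset S$. For $|T|=t\ge1$, this gives
$$|\mathbb E_{\mathbb P}[f_T\mid\mathcal E]|\le2(k/n)^tn^{\varepsilon t/2}\|f_T\|_{L^2(\mathbb Q)}.$$
The conditional law of $B$ has density at most $1/\mathbb P(\mathcal E)$, which handles $f_\emptyset$. By Cauchy–Schwarz, the square of the left side of (12) is at most
$$\Big[\frac1{\mathbb P(\mathcal E)}-1+4\sum_{t\ge1}\frac{(k^2n^{\varepsilon-1})^t}{t!}\Big]\operatorname{Var}_{\mathbb Q}f.$$
The bracket tends to zero. ∎

Exact recovery would distinguish $\mathbb P$ from $\mathbb Q$, since under $\mathbb Q$ the span of $k$ columns almost surely never contains $R(B)$. Theorem V.3 is thus evidence that the exponent in Theorem IV.1 is optimal up to logarithmic factors. It is not a running time lower bound for all algorithms, and degree-based predictions can fail [15].

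## VI. Numerical Example

The table evaluates (2), up to logarithmic factors, for $n=k^3$ and $r=k^{0.48}$. In every row, the criterion (4) asks for $(1-o(1))k$ correct indices.

| Range of $m/k$ | $q$ | Partial support size and coordinate degree |
|---|---|---|
| $(3,\ 4)$ | 1 | $k^{0.52}$ |
| $(9/4,\ 3)$ | 2 | $k^{0.76}$ |
| $(2,\ 9/4)$ | 3 | $k^{0.84}$ |
| $(16/9,\ 2)$ | 4 | $k^{0.88}$ |

## VII. Conclusion

For admissible signals with $c_{q+1}<c<c_q$ and $(\log n)^{q+1}\le r=o(\sqrt k)$, the random partial support needed by a completion criterion has order $k(\log n/r)^{1/q}$. When $n\ge k^{2+\delta}$, the coordinate degree needed to detect the signals (10) has the same order. The lower bound for $r\gtrsim\sqrt k$ and the behavior exactly at $c=c_q$ are not settled here.

## References

[1] J. M. Kim, O. K. Lee, J. C. Ye, "Compressive MUSIC with optimized partial support for joint sparse recovery," arXiv:1102.3288.

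[2] J. M. Kim, O. K. Lee, J. C. Ye, "Compressive MUSIC: a missing link between compressive sensing and array signal processing," arXiv:1004.4398.

[3] K. Lee, Y. Bresler, M. Junge, "Subspace methods for joint sparse recovery," arXiv:1004.3071.

[4] M. E. Davies, Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory* 58(2), 2012.

[5] J. D. Blanchard, M. E. Davies, "Recovery guarantees for rank aware pursuits," *IEEE Signal Process. Lett.* 19(7), 2012.

[6] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, I. Zadik, "The Franz–Parisi criterion and computational trade-offs in high dimensional statistics," arXiv:2205.09727.

[7] D. Kunisky, "Low coordinate degree algorithms I," arXiv:2403.07862.

[8] F. Krzakala, L. Zdeborová, "Hiding quiet solutions in random constraint satisfaction problems," arXiv:0901.2130.

[9] V. Feldman, W. Perkins, S. Vempala, "On the complexity of random satisfiability problems with planted solutions," arXiv:1311.4821.

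[10] A. S. Bandeira, J. Banks, D. Kunisky, C. Moore, A. S. Wein, "Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs," COLT 2021.

[11] J. Banks, S. Mohanty, P. Raghavendra, "Local statistics, semidefinite programming, and community detection," SODA 2021.

[12] Y. Ding, D. Kunisky, A. S. Wein, A. S. Bandeira, "Subexponential-time algorithms for sparse PCA," *Found. Comput. Math.*, 2024.

[13] G. Holtzman, A. Soffer, D. Vilenchik, "A greedy anytime algorithm for sparse PCA," COLT 2020.

[14] I. Mironov, "Rényi differential privacy," IEEE CSF 2017.

[15] H. Jia, A. Vijayaraghavan, "Low-degree method fails to predict robust subspace recovery," arXiv:2603.02594.

[16] T. Kusalik, J. A. Mingo, R. Speicher, "Orthogonal polynomials and fluctuations of random matrices," *J. Reine Angew. Math.* 604, 2007.

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge, 2018.

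[18] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford, 2013.

[19] Z. Bai, J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, Springer, 2010.

## Appendix A: Proof of Theorem III.1

For $0<\kappa\le1$, put $b=(1+c-\kappa)/s$. Let $J$ be the symmetric tridiagonal matrix with diagonal $(-b,0,0,\ldots)$ and off-diagonal $(\sqrt\kappa,1,1,\ldots)$. For polynomials in $y$, put $\mathcal L_\kappa(f)=\langle e_0,f(J)e_0\rangle$.

The polynomials $\pi_{l+1}=V_{l+1}+\frac{1-\kappa}sV_l$ satisfy
$$\pi_1=y+b,\qquad \pi_2=y\pi_1-\kappa,\qquad \pi_{l+1}=y\pi_l-\pi_{l-1}\quad(l\ge2).$$
Thus $\pi_l(J)e_0=\sqrt\kappa\,e_l$ and $\mathcal L_\kappa(\pi_l)=0$ for $l\ge1$. In particular, $\mathcal L_1=\mu$.

As $f$ ranges over polynomials of degree less than $l$, the vector $v=f(J)e_0$ ranges over all vectors with $v_i=0$ for $i\ge l$. Put $w_0=\sqrt\kappa\,v_0$ and $w_i=v_i$ for $i\ge1$.

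**Odd degree.** Expanding $v^*(2\pm J)v$ gives
$$\mathcal L_\kappa((2\pm y)f^2)=\sum_{i\ge0}(w_i\pm w_{i+1})^2+\Big(\frac{2\mp b}\kappa-1\Big)w_0^2.$$
For given $w_0$, the minimum of the sum is $w_0^2/l$. The form for $2-y$ is therefore positive definite. For $2+y$, observe that
$$\frac{2-b}\kappa=\frac1s-\frac{(s-1)^2}{s\kappa}\le2-s,$$
with equality at $\kappa=1$. So this form is positive definite at $\kappa=1$ if $c<c_{2l-1}$. It takes a negative value for every $\kappa$ if $c>c_{2l-1}$.

**Even degree.** Expanding $4\|v\|^2-\|Jv\|^2$ gives
$$\mathcal L_\kappa((4-y^2)f^2)=\sum_{i\ge0}(w_i-w_{i+2})^2+\Big(\frac4\kappa-2\Big)w_0^2+2w_1^2-\Big(\frac{bw_0}{\sqrt\kappa}-\sqrt\kappa\,w_1\Big)^2.$$
Put $g=\lceil l/2\rceil$ and $h=\lfloor l/2\rfloor$. Given $w_0,w_1$, the minimum of the sum is $w_0^2/g+w_1^2/h$. If $h=0$, then $w_1=0$ and its term is omitted. By Cauchy–Schwarz, the form is positive definite if $\Phi(\kappa)<1$ and takes a negative value if $\Phi(\kappa)>1$, where
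$$\Phi(\kappa)=\frac{(1+c-\kappa)^2}{c\,[4-(2-1/g)\kappa]}+\frac{\kappa h}{2h+1}.$$

The function $\Phi$ is strictly increasing in $c>1$ and convex in $\kappa$. At $c=c_{2l}$, writing $d=2+1/g$, we have $c/d=(h+1)/(2h+1)>1/2$. Hence
$$\Phi(1)=1,\qquad \Phi'(1)=(1-2/d)(1-2c/d)<0,$$
so $\Phi\ge1$ on $(0,1]$ at this value of $c$. The form is therefore positive definite at $\kappa=1$ if $c<c_{2l}$. It takes a negative value for every $\kappa$ if $c>c_{2l}$.

**Part 2.** Suppose that the left side of (7) vanishes for some $\nu$ supported on $\Omega$. If $\kappa=0$, then $\nu(y)=-s-1/s<-2$, which is impossible. If $\kappa>0$, then $\nu$ agrees with $\mathcal L_\kappa$ up to degree $q+1$. By the above, it gives a negative integral to a polynomial that is nonnegative on $\Omega$, which is also impossible. Weak compactness now yields $\beta_0$.

**Part 1.** By the Markov–Lukács theorem, a polynomial nonnegative on $[-2,2]$ has the form $(2+y)f_1^2+(2-y)f_2^2$ if its degree is odd, and $f_1^2+(4-y^2)f_2^2$ if its degree is even. In both cases no summand has larger degree than the polynomial. The sequence (1) is decreasing. Therefore $c<c_q$ implies $\mu(f)>0$ for every nonzero $f$ of degree at most $q$ that is nonnegative on $\Omega$.

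Consider the convex cone of vectors $(\mu(x^{j+1}\psi))_{j=0}^q$, where $\psi$ ranges over polynomials positive on $\Omega$. It is open, because the matrix $(\mu(x^{i+j+1}))_{i,j\le q}$ is positive definite.

Suppose that the cone did not contain $(\mu(x^j))_{j=0}^q$. Separation would give a nonzero $f$ of degree at most $q$ with $\mu(f)\le0$ and $\mu(xf\psi)\ge0$ for all such $\psi$. By polynomial approximation, $f\ge0$ on $\Omega$, a contradiction. Thus some $\varphi=x\psi$ satisfies $\mu(\varphi f)=\mu(f)$ whenever $\deg f\le q$. This is (6). ∎

## Appendix B: Proofs of the Upper Bounds

We use Lemma B.1, stated at the end of this appendix. With probability $1-o(1)$, the following hold:

- The nonzero eigenvalues of $\Sigma$ are within $\beta_0$ of $\Omega$.
- The error $e_*$ of Lemma B.1 is at most $k^{-1/8}$.
- $(a_i^*\Sigma_j^ha_j)^2\le Ck\log k$ for all distinct $i,j\in S$ and $0\le h\le q$.

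The last property holds because $a_j$ is independent of $\Sigma_j^ha_i$. Fix such an $A_S$ and fix $X$. We first run the procedure with candidates restricted to $S$.

**Many support columns have large ideal scores.** Suppose that Step 4 is reached. Put $P=P_I$ and $\kappa=1-|I|/k$, and let $\nu$ be given by (5). Define
$$w_{j,l}=a_j^*PV_l(\Sigma_j)a_j-r\nu(V_l).$$
For each fixed polynomial $f$, we have $\sum_{j\in S}\|Pf(\Sigma)a_j\|^2\le Ckr$. Since $PA_I=0$, Lemma B.1, Cauchy–Schwarz and (3) give
$$\frac1{kr}\sum_{j\in S\setminus I}w_{j,l}=\nu(xU_l)-\kappa\nu(V_l)+O(e_*)=s\nu(V_{l+1})+(1-\kappa)\nu(V_l)+o(1).$$
By (7), this has absolute value at least $\beta_0/2$ for some $l\le q$.

Step 3 found nothing, so $\|Pa_j\|^2\le2r$ for all $j\in S$. Lemma B.1 then also gives $\sum_jw_{j,l}^2\le Ckr^2$. By Cauchy–Schwarz, at least $2\rho k$ indices of $S\setminus I$ have $|w_{j,l}|\ge\beta_0r/4$, for a constant $\rho>0$. Expanding $V_l$ in monomials, each of them satisfies
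$$\max_{l\le q}\big|a_j^*P\Sigma_j^la_j-\operatorname{tr}(P\Sigma^l)\big|\ge3\beta r \tag{13}$$
for a constant $\beta>0$. Set $M=\lceil1/\rho\rceil$.

**A seed estimates these scores.** For a fixed matrix $F$, independence of the inclusions gives
$$\mathbb E\|F\widehat\Sigma_h\|_F^2\le\|F\Sigma\|_F^2+\frac1{\tau k^2}\sum_{i\in S}\|Fa_i\|^2\|a_i\|^2\le\frac C\tau\|F\|_F^2, \tag{14}$$
$$\operatorname{Var}\operatorname{tr}(F\widehat\Sigma_h)\le\frac1{\tau k^2}\sum_{i\in S}(a_i^*Fa_i)^2. \tag{15}$$
Apply these bounds to the telescoping sum
$$H_l-P\Sigma^l=\sum_{h=1}^lH_{h-1}(\widehat\Sigma_h-\Sigma)\Sigma^{l-h}.$$
For $F=\Sigma^{l-h}H_{h-1}$, the sum in (15) is at most $Ck^2\|H_{h-1}\|_F^2$. Hence
$$\mathbb E\|H_l\|_F^2+\mathbb E\big(\operatorname{tr}H_l-\operatorname{tr}(P\Sigma^l)\big)^2\le Cr\tau^{-q}=\frac{Cr^2}{\Lambda^2\log n}. \tag{16}$$

Now condition on $j$ being outside the seed. This replaces $\Sigma$ by $\Sigma_j$ and removes $i=j$ from the sums. For $F=\Sigma_j^{l-h}a_ja_j^*H_{h-1}$, the sum in (15) is at most $Ck^2\log k\,\|a_j^*H_{h-1}\|^2$. Using (14) and $\|Pa_j\|^2\le2r$, we obtain
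$$\mathbb E\big(a_j^*H_la_j-a_j^*P\Sigma_j^la_j\big)^2\le Cr\tau^{-q}\log k\le Cr^2/\Lambda^2. \tag{17}$$

Call a seed *regular* if, for all $l\le q$,
$$\|H_l\|_F^2\le\frac{r^2}{\Lambda\log n},\qquad \|H_l\|\le\frac r{\Lambda\log n}.$$
The second condition always holds for large $\Lambda$, since $\|H_l\|\le C\tau^{-q}$. Each index lies in the seed with probability at most $q\tau=o(1)$.

Markov's inequality and (13), (16), (17) now give the following. With probability at least $1-C/\Lambda-o(1)$, the seed is regular, its sets have size at most $2\tau k$, and at least $\rho k$ indices of $S\setminus I$ outside the seed pass (8). Since $M$ such rounds suffice, the restricted procedure reaches $|I|\ge k-r$ using only regular seeds with probability at least $1-CM/\Lambda-o(1)$.

**No wrong index is added.** The restricted run is independent of the columns outside $S$. By (F3), such a column passes a given Step 3 with probability at most $2e^{-r/C}$. It passes (8) for a regular seed with probability at most $n^{-\Lambda/C}$. For large $\Lambda$, a union bound shows that the actual run agrees with the restricted one, apart from an event of probability $o(1)$.

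**Theorem IV.1, part 1.** Take $\Lambda$ large in terms of $\eta$, and a random subset of $S$ of size at least $2Mq\tau k$. Draw the seeds on $k$ abstract labels. Map the labels that occur into the given subset by a uniformly random injection. This simulates the seeds, except with probability $o(1)$.

**Theorem IV.1, part 2.** Run the procedure on every family of $Mq$ subsets of $\{1,\ldots,n\}$ of size at most $2\tau k$. Accept an output $\widehat S$ if $|\widehat S|=k$ and $R(B)\subset R(A_{\widehat S})$.

For each $(A_S,X)$ as above, some family gives a successful restricted run with regular seeds. The first such family is independent of the other columns, so its actual run outputs $S$ with probability $1-o(1)$.

If $\widehat S\ne S$, some column $b$ of $B$ lies outside $R(A_{\widehat S\cap S})$. Since $k+1\le m$, the matrix $[b\ A_{\widehat S}]$ almost surely has full column rank. Thus no wrong set is accepted. ∎

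**Theorem V.3, part 2.** Take $I=\emptyset$. Let $f_1$ count the indices that pass Step 3. Let $f_2$ count the tuples $(T_1,\ldots,T_q,T')$ of subsets of $\{1,\ldots,n\}$ such that:

- $(T_1,\ldots,T_q)$ is regular and $|T_h|\le2\tau k$ for all $h$;
- $T'$ consists of $\lceil\tau k\rceil$ indices outside these sets, all passing (8).

Then $f=f_1+f_2$ has coordinate degree $O(t_*)$, and the preceding argument gives $\mathbb P\{f\ge1\}\to1$. There are at most $n^{C\tau k}$ tuples. Under $\mathbb Q$, each is counted with probability at most $n^{-\Lambda\tau k/C}$. For large $\Lambda$, this gives $\mathbb E_{\mathbb Q}f_2^2\to0$. Finally, $\mathbb E_{\mathbb Q}f_1^2\le2n^2e^{-r/C}\to0$. ∎

**Lemma B.1.** Fix an integer $L$. For $j\in S$ and $h\le L$, put
$$e_{j,h}=a_j^*V_h(\Sigma_j)a_j/k-c\,\mathbf 1_{h=0},\qquad e_*=\max_{j,h}|e_{j,h}|.$$
Then $\mathbb Ee_*^4\le C/k$, and for $l\le L$,
$$V_l(\Sigma_j)a_j=U_l(\Sigma)a_j-\frac1s\sum_{h<l}e_{j,h}U_{l-1-h}(\Sigma)a_j. \tag{18}$$

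*Proof.* Put $Y=(\Sigma-(1+c)I)/s$, $v_l=V_l(\Sigma_j)a_j$ and $v_{-1}=0$. The relations $V_1=y+s$ and $V_{l+1}=yV_l-V_{l-1}$ for $l\ge1$ give
$$v_{l+1}=Yv_l-v_{l-1}-e_{j,l}\,a_j/s\qquad(l\ge0).$$
Solving this recurrence gives (18). Since $a_j$ is independent of $\Sigma_j$ and $\mu(V_h)=\mathbf 1_{h=0}$, facts (F1), (F3) and (F4) give $\mathbb Ee_{j,h}^4\le C/k^2$. Summing over $j$ and $h$ finishes the proof. ∎

## Appendix C: Proof of Theorem V.1

In this appendix, put
$$\tau=t/k,\qquad u=t\log n,\qquad \omega=\tau^q+k^{-1/2},\qquad p=1+\lceil24/\varepsilon\rceil.$$
Constants may depend on $p$, but not on $\theta$, which is chosen last. For $\theta\le1$ and large $k$, (9) gives
$$u\le\theta k,\qquad \tau\le\theta/\log n,\qquad r\omega\le2\theta\log n. \tag{19}$$
Call an event *negligible* if its probability is at most $Ce^{-5u}$. For small $\theta$, this includes events of probability $e^{-k/C}$. By (F1), the event $\mathcal G=\{\operatorname{spec}G\subset\Omega'\}$ has negligible complement.

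For two laws, or random variables with those laws, write $P\preceq P'$ if
$$P(F)\le e^{\varepsilon u/4}P'(F)+Ce^{-5u}\quad\text{for all }F.$$
This relation is preserved by applying a common random map. It is also preserved by mixing over a common parameter, even with a negligible set of exceptions. Markov's inequality gives
$$\int(dP/dP')^p\,dP'\le e^u\quad\Longrightarrow\quad P\preceq P'. \tag{20}$$
A chain of four such comparisons implies (11). We construct one below, using Lemmas C.1 and C.2 from the end of this appendix.

**Step 1: Reduction to a $t\times r$ matrix.** Let $\Pi=A_T(A_T^*A_T)^{-1/2}$, and let $\Pi_\perp$ be an orthonormal complement determined by $A_T$. Put
$$\Gamma_1=\Pi^*\Gamma,\quad \Gamma_2=\Pi_\perp^*\Gamma,\quad W=\frac{\Gamma_2^*\Gamma_2}{m-t},\quad N=\Gamma_1W^{-1/2}.$$
The space $R(B)$ is spanned by the columns of $\Pi N+\Pi_\perp\Gamma_2W^{-1/2}$.

Given $A_T$, the law of $\Gamma$ is invariant under orthogonal maps that fix $R(A_T)$ pointwise. Hence $\Gamma_2W^{-1/2}/\sqrt{m-t}$ is a uniform frame independent of $(A_T,N)$. By right orthogonal invariance, $B$ is a uniform orthonormal basis of its range.

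The same description holds under $\mathbb Q$, with $\Gamma$ standard Gaussian and independent of $A$. There $N=N_0W_0^{-1/2}$, where $N_0$ is standard Gaussian and $W_0$ is an independent normalized Wishart matrix. It therefore suffices to compare $(A_T,N)$ with $(A_T,N_0W_0^{-1/2})$.

**Step 2: The conditional mean of the covariance.** Put $K=\Pi^*\varphi(\Sigma)\Pi$. On $\mathcal G$, this is the conditional covariance of a column of $\Gamma_1$. We claim that
$$\mathbb E\big\|\mathbb E[K\mid A_T]-I\big\|^2\le C\omega. \tag{21}$$
Write $\approx$ for equality up to an operator norm error of the form
$$\xi=C\,\mathbb E\big[(e_*+1/k)(1+\|\Sigma\|)^C\mid A_T\big].$$
By Lemma B.1 and (F1), $\mathbb E\xi^2\le Ck^{-1/2}$. We use the inequality $\|k^{-1}\sum_jw_ja_ja_j^*\|\le\|\Sigma\|\max_j|w_j|$ twice.

First, multiply (18) by $a_j^*/k$ and sum over $j\in S\setminus T$. Since $a_j$ is independent of $(A_T,\Sigma_j)$,
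$$\mathbb E\big[U_l(\Sigma)(\Sigma-A_TA_T^*/k)\mid A_T\big]\approx\frac1k\sum_{j\in S\setminus T}\mathbb E[V_l(\Sigma_j)\mid A_T].$$
Second, $V_l(\Sigma_j)-V_l(\Sigma)$ is a sum of boundedly many terms $w_j\Sigma^ga_ja_j^*\Sigma^h/k$ with $|w_j|\le C(1+\|\Sigma\|)^C$. The right side above is therefore $\approx(1-\tau)\mathbb E[V_l(\Sigma)\mid A_T]$.

Put $\bar U_l=\Pi^*\mathbb E[U_l(\Sigma)\mid A_T]\Pi$ and $Z=A_T^*A_T/k-cI$. Then $A_TA_T^*\Pi/k=\Pi(cI+Z)$. Compressing by $\Pi$ and using (3), we get
$$s\bar U_{l+1}\approx\bar U_lZ-\tau\bar U_l-s\tau\bar U_{l-1}.$$
By induction, $\|\bar U_l\|\le C(\|Z\|+\sqrt\tau)^l+\xi$. Factors of $\|Z\|\le c+\|\Sigma\|$ in the error are absorbed into $\xi$. By (6),
$$\mathbb E[K\mid A_T]-I=\sum_{l>q}\varphi_l(\bar U_l+s\bar U_{l-1}).$$
Only indices at least $q$ occur. Since (F1) gives $\mathbb E\|Z\|^{2l}\le C\tau^l$, the claim (21) follows.

**Step 3: A Lipschitz version of $K-I$.** On $\mathcal G$, the singular values of $A_T/\sqrt k$ are bounded above and below. The map $A_S\mapsto K-I$ is thus bounded in operator norm on $\mathcal G$, and is $C/\sqrt k$-Lipschitz there in Frobenius norm.

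Extend this map to all $A_S$ by Kirszbraun's theorem, and clip the eigenvalues to $[-C,C]$. Clipping is projection onto a convex set, so it preserves the Lipschitz bound. Call the result $E_0$. By (21), $\|\mathbb EE_0\|\le C\sqrt\omega$. By (F2) and a net of the unit sphere,
$$\Pr\big\{\|E_0-\mathbb EE_0\|>C\sqrt{(t+v)/k}\big\}\le e^{-v}.$$

Clip once more, to $[-1/(4p),1/(4p)]$, and call the result $E$. Since $\tau,\omega\to0$, we have $E=K-I$ outside an event of probability $e^{-k/C}$. With $\bar E=\mathbb E[E\mid A_T]$, it follows that
$$\mathbb E\|\bar E\|^2\le C\omega,\qquad \mathbb E\|E\|^{2q}\le C\omega. \tag{22}$$

**Step 4: $(A_T,\Gamma_1)\preceq(A_T,N_0)$.** After changing a negligible event, we may assume that the columns of $\Gamma_1$ are i.i.d. $\mathcal N(0,I+E)$ given $A_S$. Let $E_1,\ldots,E_p$ be copies of $E$ that share $A_T$ and use independent copies of $A_{S\setminus T}$. By Lemma C.1, the integral in (20) equals $\mathbb Ee^{r\Psi}$, where $\Psi=\Psi(E_1,\ldots,E_p)$.

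The determinant formula shows that the gradient of $\Psi$ has Frobenius norm at most $C\sqrt t$. So $\Psi$ is a $C\sqrt\tau$-Lipschitz function of the underlying Gaussian entries. By (F2),
$$\log\mathbb Ee^{r\Psi}\le r\,\mathbb E\Psi+Cr^2\tau. \tag{23}$$

We bound $\mathbb E\Psi$ using the series in Lemma C.1. By (22), all words of length at least $2q$ together contribute at most $Ct\omega$. For each of the boundedly many shorter words, condition on $A_T$ and expand $E_i=\bar E+D_i$. A term containing at least two factors $\bar E$ has absolute value at most $\|\bar E\|_F^2$.

Every other term has conditional expectation equal to a complete contraction of at most one $\bar E$ and of tensors
$$\mathcal T_h=\mathbb E[D_1^{\otimes h}\mid A_T],$$
with one tensor for each distinct $D_i$ in the term. Cyclically adjacent indices differ, so no tensor is contracted with itself. Merging two tensors at a time and applying Cauchy–Schwarz bounds the contraction by the product of the Frobenius norms.

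We have $\mathcal T_1=0$. Given $A_T$ and $D_2$, the variable $\operatorname{tr}(D_1D_2)$ is centered and $C\sqrt\tau$-Lipschitz. Hence, for $h\ge2$,
$$\|\mathcal T_h\|_F^2=\mathbb E\big[(\operatorname{tr}D_1D_2)^h\mid A_T\big]\le C\tau.$$
A term with no $\bar E$ contains at least two tensors, and a term with one $\bar E$ contains at least one. Each is therefore at most $C(\|\bar E\|_F^2+\tau)$ in absolute value.

Altogether, $\mathbb E\Psi\le C(t\omega+\tau)$. By (19) and $r^2=o(k)$, the right side of (23) is at most $(C\theta+o(1))u$. For small $\theta$, (20) applies.

**Step 5: $W$ can be made conditionally independent of $\Gamma_1$.** Fix $A_S\in\mathcal G$. The covariance $\varphi(\Sigma)$ has eigenvalues in $[2\lambda,C]$ on $R(A_S)$, for a constant $\lambda>0$. Identify $\Pi_\perp^*R(A_S)$ with $\mathbb R^{k-t}$. Gaussian regression gives
$$\Gamma_2=L\Gamma_1+\Delta+\sqrt\lambda\,\Xi',\qquad \|L\|\le C.$$
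Here $\Gamma_1,\Delta,\Xi'$ are independent and $\Xi'$ is standard Gaussian. The columns of $\Delta$ are i.i.d. Gaussian with covariance between $\lambda I$ and $CI$.

Replace $\Gamma_1$ in this formula by an independent copy $\Gamma_1'$, and let $W'$ be the resulting normalized Gram matrix. Given $A_S$, it has the law of $W$ and is independent of $\Gamma_1$.

Put $Y=L\Gamma_1+\Delta$ and $Y'=L\Gamma_1'+\Delta$. Their projections onto $R(L)^\perp$ coincide. Their projections onto $R(L)$ have the same law, with column covariance of rank at most $t$. By Lemma C.2, outside a negligible event,
$$\|Y^*Y-Y'^*Y'\|_F^2\le C\big(r^2t+u(t+r+u)\big).$$
By (F1), we may also assume that both Gram matrices have smallest eigenvalue at least $k/C$. The square root is $C/\sqrt k$-Lipschitz in Frobenius norm on such matrices. Thus
$$d^2:=\|(Y^*Y)^{1/2}-(Y'^*Y')^{1/2}\|_F^2\le(C\theta+o(1))u.$$

Condition on $\Gamma_1,\Gamma_1',\Delta$. By rotation invariance of $\Xi'$, the law of $W$ is unchanged if $Y$ is replaced by $(Y^*Y)^{1/2}$ padded with zero rows. The same holds for $W'$. So the two laws are images, under one map, of Gaussians with covariance $\lambda I$ whose means are at distance $d$.

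For these Gaussians, the integral in (20) is $\exp(p(p-1)d^2/(2\lambda))$. This is at most $e^u$ for small $\theta$. Therefore
$$(A_T,\Gamma_1W^{-1/2})\preceq(A_T,\Gamma_1W'^{-1/2}).$$

**Step 6: Removing the normalization.** We claim that $\|W-I\|_F\le1/(4p)$ outside a negligible event. Put $w=(\operatorname{tr}\varphi(\Sigma)-\operatorname{tr}K)/(m-t)$. Each of the following holds outside a negligible event.

- By Lemma C.2, $\|W-wI\|_F\le C\sqrt\theta+o(1)$.
- The function $\operatorname{tr}\varphi(\Sigma)$ is $C$-Lipschitz on $\mathcal G$, and $\mu(\varphi)=1$. By (F2) and (F4), $|\operatorname{tr}\varphi(\Sigma)-m|\le C\sqrt u$.
- By (22) and (F2) applied to $\operatorname{tr}E$, we have $|\operatorname{tr}K-t|\le C(t\sqrt\omega+\sqrt u)$.

The last two bounds and (19) give
$$\sqrt r\,|w-1|\le C\big(\tau\sqrt{r\omega}+\sqrt{ru}/k\big)=o(1).$$
This proves the claim for small $\theta$. The same bound holds for $W'$, and by Lemma C.2 it holds for $W_0$.

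If $\|W-I\|_F\le1/(4p)$, then $\|W^{-1}-I\|_F\le1/(2p)$. Apply Lemma C.1 with all $E_i$ equal. It shows that the integral in (20), for $t$ independent rows with laws $\mathcal N(0,W^{-1})$ and $\mathcal N(0,I)$, is at most $e^t\le e^u$ in either direction. Left multiplication by $K^{1/2}$ preserves this bound.

Conditioning on $(A_S,W')$ and on $W_0$, respectively, gives the second and fourth comparisons in
$$(A_T,N)\preceq(A_T,\Gamma_1W'^{-1/2})\preceq(A_T,\Gamma_1)\preceq(A_T,N_0)\preceq(A_T,N_0W_0^{-1/2}).$$
The first and third are Steps 5 and 4. By Step 1, this proves (11). ∎

**Lemma C.1.** Let $p\ge2$, and let $E_1,\ldots,E_p$ be symmetric with $\|E_i\|\le1/(2p)$. Let $g_i$ be the density of $\mathcal N(0,I+E_i)$ relative to $\mathcal N(0,I)$. Then $\int\prod_ig_i\,d\mathcal N(0,I)=e^\Psi$, where
$$\Psi=-\frac12\log\det(I-\mathbf E\mathbf J)=\sum_{\ell\ge2}\frac1{2\ell}\sum_{i_1\ne i_2\ne\cdots\ne i_\ell\ne i_1}\operatorname{tr}(E_{i_1}\cdots E_{i_\ell}).$$
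Here $\mathbf E=\operatorname{diag}(E_1,\ldots,E_p)$ and $\mathbf J=(\mathbf 1\mathbf 1^*-I_p)\otimes I$. Only cyclically adjacent indices are required to differ.

*Proof.* The Gaussian integral equals
$$\prod_i\det(I+E_i)^{-1/2}\,\det\Big(I-\sum_i(I+E_i)^{-1}E_i\Big)^{-1/2}.$$
By Sylvester's determinant identity, this is $\det(I-\mathbf E\mathbf J)^{-1/2}$. Since $\|\mathbf E\mathbf J\|\le1/2$, the logarithm can be expanded as a power series. ∎

**Lemma C.2.** Let $Y$ have $r$ i.i.d. centered Gaussian columns whose covariance has rank at most $d$, bounded norm, and trace $w$. For $v\ge1$, with probability at least $1-e^{-v}$,
$$\|Y^*Y-wI\|_F\le C\big(r\sqrt d+\sqrt{v(d+r+v)}\big).$$

*Proof.* Write $Y^*Y=Z^*DZ$, where $Z\in\mathbb R^{d\times r}$ is standard Gaussian and $\|D\|\le C$. Then $\mathbb E\|Z^*DZ-wI\|_F^2=(r^2+r)\operatorname{tr}D^2$. By Markov's inequality and (F1), the matrices $Z_0$ satisfying
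$$\|Z_0^*DZ_0-wI\|_F\le Cr\sqrt d,\qquad \|Z_0\|\le C\sqrt{d+r}$$
form a set of measure at least $1/2$. By (F2), with probability at least $1-e^{-v}$, the matrix $Z$ is within Frobenius distance $\sqrt{2v}$ of such a $Z_0$. In that case,
$$\|Z^*DZ-Z_0^*DZ_0\|_F\le C\big(\sqrt{v(d+r)}+v\big),$$
which proves the lemma. ∎
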